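# Unbiased Kernel Ridge Regression and Exact Determinantal Sampling under an Unknown Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel ridge regression at random locations is biased, even as an estimator of the regularized population solution. We remove this bias exactly, without knowledge of the design measure, by reading observations sequentially and discarding some of them. For a bounded continuous kernel, a fixed regularization parameter and square integrable responses, the ridge estimator of the retained sample and its optimal value are both unbiased. The expected number of additional observations is $O(1+D_\infty\log(2+D))$, where $D$ is the effective dimension and $D_\infty$ the maximal leverage. Every unbiased rule which weights the sample on the basis of its locations needs $D_\infty$ observations for every design, and order $D_\infty\log D$ for some kernels and designs.

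The result rests on an exact sampler for determinantal point processes whose reference measure is accessible only through independent draws. The exact samplers known to us take about $D\,D_\infty$ draws. Our bound counts observations, not arithmetic operations.

**Keywords:** Reproducing kernel Hilbert spaces • unbiased estimation • determinantal point processes • Gaussian random fields • exact simulation

**Classification:** 62G08, 62L12, 60G55, 65C05

## 1 Introduction

Kernel ridge regression estimates a function from noisy values at random locations. Regularization deliberately moves the target from the conditional expectation to the solution $f_\lambda$ of a population problem. The estimator is not centered at $f_\lambda$ either, because it inverts a random matrix. This second bias survives averaging over independent samples, so it has to be controlled in methods such as that of Zhang, Duchi and Wainwright [17].

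Dommel and Pichler [9] analyze the estimator by way of an auxiliary function, which has expectation $f_\lambda$ and an explicit mean squared error in the kernel norm. That function cannot be computed, as its weights involve $f_\lambda$. They also show that the empirical optimal value is biased downwards. We ask whether the ridge estimator itself can be made unbiased when the distribution of the data is unknown, and how many observations this costs.

For bounded continuous kernels and square integrable responses, $O(1+D_\infty\log(2+D))$ additional observations suffice on average. This is the order of the usual sample size condition for comparing the empirical with the true covariance operator. The optimal value becomes unbiased as well. The order cannot be improved in general by any rule which weights the observations according to their locations.

The main step is to extract an exact determinantal sample from independent draws. A variant of the construction also simulates the associated Gaussian field, if $\mathcal X$ is compact and the paths are continuous. The optimal cost of that task is, up to $D_\infty+1$, the expected squared uniform norm of the field. For kernels of finite rank we implement this variant by a pivoting method.

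Dereziński, Warmuth and Hsu [8] showed that adding a determinantal sample makes least squares unbiased; regularized versions are due to Dereziński et al. [5, 7]. If the covariance is known, a projection process of size $D$ can be obtained from $O(D\log D)$ points drawn by leverage, see Barthelmé, Tremblay and Amblard [2]. Without this knowledge, the exact samplers in [6, 8] use order $D^2$ such points, which amounts to about $D\,D_\infty$ draws from the design. Anari, Liu and Vuong [1] reach a nearly linear size with a Markov chain, whose output is approximate. Multilevel randomization (Blanchet, Glynn and Pei [3]) gives unbiased estimators of a different kind, namely signed combinations of empirical solutions. Exact simulation from an unknown law is the subject of Bernoulli factories, see Keane and O'Brien [11].

The identity behind our sampler is a form of the dimensional reduction formula of Brydges and Imbrie [4], cf. also [10, 13]. The pivoting method adapts the growth procedure for branched polymers of Kenyon and Winkler [12].

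**Outline of the paper.** Section 2 collects facts on Gaussian fields and random samples, and Section 3 states the problem. Section 4 derives the properties of ridge regression on an augmented sample. Section 5 constructs the selection rule. Section 6 contains the main results, and Section 7 concludes.

## 2 Kernels, random fields and random samples

Let $\mathcal X$ be a separable metric space and $k\not\equiv0$ a continuous, real, positive semidefinite kernel with $\kappa:=\sup_xk(x,x)<\infty$. Its reproducing kernel Hilbert space is $\mathcal H_k$, and $k_x:=k(\cdot,x)$. The observations $(X_i,Y_i)$ are independent with law $\rho$ and $\mathbb EY^2<\infty$. The law $P$ of $X$ is the design measure. We fix $\lambda>0$.

For a finite measure $Q$ put $\Sigma_Q:=\int k_x\otimes k_x\,Q(dx)$, and let $\Sigma:=\Sigma_P$. A *sample* $S$ is a finite family of points, and subsamples are distinguished by their indices. We write $K_S$ for its Gramian matrix, with $\det K_\emptyset=1$, and $\Sigma_S:=\sum_{x\in S}k_x\otimes k_x$.

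**Definition 2.1.** The leverage, the effective dimension and the maximal leverage are
$$\ell(x):=\langle k_x,(\lambda+\Sigma)^{-1}k_x\rangle_k,\qquad D:=\int\ell\,dP,\qquad D_\infty:=\sup_{x\in\mathcal X}\ell(x).$$

Note that $D\le D_\infty\le\kappa/\lambda$. None of these quantities is known to the procedures below.

### 2.1 Gaussian random fields

A *complex field with covariance $c$* is $g=(g'+\mathrm ig'')/\sqrt2$, where $g'$ and $g''$ are independent, centered, real Gaussian fields with covariance $c$. We use measurable versions. The variable $|g(x)|^2$ is exponential with mean $c(x,x)$.

**Lemma 2.2 (Tilting).** Let $g$ have covariance $k/\mu$ with $\mu>0$, and let $Q$ be a finite measure. Then
$$\mathbb E\,e^{-\int|g|^2dQ}=\det(I+\Sigma_Q/\mu)^{-1}.$$
Under the law with density proportional to $e^{-\int|g|^2dQ}$, $g$ is a complex field with covariance $\langle k_x,(\mu+\Sigma_Q)^{-1}k_y\rangle_k$.

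*Proof.* Let $(e_j)$ be an orthonormal eigenbasis of $\Sigma_Q$ with eigenvalues $s_j$. Write $g=\mu^{-1/2}\sum_j\zeta_je_j$ with independent standard complex Gaussian $\zeta_j$. Then $\int|g|^2dQ=\sum_js_j|\zeta_j|^2/\mu$. Each coordinate contributes the factor $(1+s_j/\mu)^{-1}$, and this number is its variance after tilting. ∎

We also use the Gaussian correlation inequality of Royen [15]: every centered Gaussian measure $\gamma$ on $\mathbb R^m$ satisfies $\gamma(C\cap C')\ge\gamma(C)\gamma(C')$ for closed, convex, symmetric sets $C$ and $C'$.

### 2.2 Poisson and determinantal samples

For a finite measure $Q$ define the measure $Q^*$ on samples by
$$\int F\,dQ^*:=\sum_{m\ge0}\frac1{m!}\int F(\{x_1,\dots,x_m\})\,Q(dx_1)\cdots Q(dx_m).$$
A Poisson sample $\Xi\sim\operatorname{Poi}(Q)$ has law $e^{-Q(\mathcal X)}Q^*$. For $Q=uP$ it consists of a Poisson number of observations with mean $u$. For $F\ge0$ and $0\le\varphi\le1$, the definition gives Mecke's formula and the thinning formula,
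$$\mathbb E\sum_{S\subseteq\Xi}F(S,\Xi\setminus S)=\int\mathbb EF(S,\Xi)\,Q^*(dS),\tag{2.1}$$
$$\mathbb E\,F(\Xi)\prod_{x\in\Xi}\varphi(x)=e^{-\int(1-\varphi)dQ}\;\mathbb EF(\Xi'),\qquad\Xi'\sim\operatorname{Poi}(\varphi Q).\tag{2.2}$$
Fredholm's expansion reads
$$\int\det(K_S/\lambda)\,P^*(dS)=\det(I+\Sigma/\lambda)=:Z_\lambda.\tag{2.3}$$
It requires only $\int k(x,x)\,dP<\infty$, as the $m$th term is the trace of the $m$th exterior power of $\Sigma/\lambda$.

**Definition 2.3.** A *determinantal sample* has the law
$$\Delta_P(dS):=Z_\lambda^{-1}\det(K_S/\lambda)\,P^*(dS).$$

Apply (2.3) to the measure $(1+t\varphi)P$ and differentiate at $t=0$. This shows for $S\sim\Delta_P$ that
$$\mathbb E\sum_{x\in S}\varphi(x)=\int\varphi\,\ell\,dP,\tag{2.4}$$
first for bounded and then for all $\varphi\ge0$. In particular $\mathbb E|S|=D$.

We may regard $k$ as a kernel on $\mathcal X\times\mathbb R$ which ignores the response. This defines $\Delta_\rho$ and leaves $\ell$, $D$ and $D_\infty$ unchanged.

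## 3 The estimation problem

### 3.1 The continuous problem

The population problem is
$$\vartheta^*:=\min_{f\in\mathcal H_k}\mathbb E\big(Y-f(X)\big)^2+\lambda\|f\|_k^2.$$
With $b:=\mathbb E\,Yk_X$, completing the square gives its solution and value,
$$f_\lambda=(\lambda+\Sigma)^{-1}b,\qquad\vartheta^*=\mathbb EY^2-\langle b,(\lambda+\Sigma)^{-1}b\rangle_k.\tag{3.1}$$

### 3.2 The discrete problem and weighting rules

**Definition 3.1.** A *weighting rule* reads $X_1,X_2,\dots$, possibly uses independent random numbers, and stops after $N$ observations, where $N<\infty$ almost surely for every $P$. It returns weights $w_1,\dots,w_N\ge0$. Its estimator $\hat f$ minimizes
$$\sum_{i=1}^Nw_i\big(Y_i-f(X_i)\big)^2+\lambda\|f\|_k^2.$$
The rule is *unbiased* if $\mathbb E\hat f(x)=f_\lambda(x)$ for every $x$ and every $\rho$.

A different regularization parameter corresponds to rescaling the weights, so it is covered as well.

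**Example 3.2.** Let $\mathcal X=\{0,1\}$, $k(x,y)=xy$, $Y=1$ and $P(\{1\})=p$. Then $f_\lambda(1)=p/(p+\lambda)$. The expectation of a statistic of boundedly many observations is a polynomial in $p$. Hence no estimator with bounded sample size is unbiased.

## 4 Statistical properties of the augmented sample

Let $n>0$, and let $\Xi$ be the union of $S\sim\Delta_\rho$ and an independent sample with law $\operatorname{Poi}(n\rho)$. Let $\hat f_n$ be the minimizer and $\hat\vartheta_n$ the minimum of
$$\hat R(f):=\frac1n\sum_{(x,y)\in\Xi}\big(y-f(x)\big)^2+\lambda\|f\|_k^2.\tag{4.1}$$
Unbiasedness for such samples is essentially known [5, 7, 8]. We include a short proof, which also gives the error.

**Proposition 4.1.** It holds that $\mathbb E\hat f_n=f_\lambda$, $\mathbb E\hat\vartheta_n=\vartheta^*$ and
$$\mathbb E\Big[\frac1n\sum_{(x,y)\in\Xi}(\hat f_n-f_\lambda)^2(x)+\lambda\|\hat f_n-f_\lambda\|_k^2\Big]=\frac1n\,\mathbb E\big(Y-f_\lambda(X)\big)^2\ell(X).\tag{4.2}$$

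*Proof.* Expand the determinant in principal minors and apply (2.1). This shows that $\Xi$ has the density $Z_\lambda^{-1}\det(I+K_\Xi/(n\lambda))$ with respect to $\operatorname{Poi}(n\rho)$.

Consider the kernel $k(x,x')+yy'$, with Gramian matrix $K'_\Xi$ and covariance operator $\Sigma'$. By Schur complements and (3.1),
$$\det(I+\Sigma'/\lambda)=Z_\lambda\Big(1+\frac{\vartheta^*}\lambda\Big),\qquad\det\Big(I+\frac{K'_\Xi}{n\lambda}\Big)=\det\Big(I+\frac{K_\Xi}{n\lambda}\Big)\Big(1+\frac{\hat\vartheta_n}\lambda\Big).$$
By (2.1) and (2.3), the first expression is the Poisson expectation of the second. Thus $\mathbb E\hat\vartheta_n=\vartheta^*$ for every square integrable response. As $\lambda\|\hat f_n\|_k^2\le\hat\vartheta_n$, the estimator is square integrable.

Now display the response as an argument. For $h\in\mathcal H_k$, (3.1) gives
$$\vartheta^*\big(Y+h(X)\big)=\vartheta^*(Y)+2\lambda\langle f_\lambda,h\rangle_k+\vartheta^*\big(h(X)\big),$$
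and the same relation connects $\hat\vartheta_n$ and $\hat f_n$. Taking expectations yields $\mathbb E\langle\hat f_n,h\rangle_k=\langle f_\lambda,h\rangle_k$.

The bracket in (4.2) equals $\hat R(f_\lambda)-\hat\vartheta_n$. In $\mathbb E\hat R(f_\lambda)$, the Poisson part and the penalty contribute $\vartheta^*$. By (2.4), $S$ contributes the right hand side of (4.2). ∎

**Remark 4.2.** As $\ell(x)\le k(x,x)/\lambda$, it follows that
$$\kappa^{-1}\mathbb E\|\hat f_n-f_\lambda\|_\infty^2\le\mathbb E\|\hat f_n-f_\lambda\|_k^2\le\frac{\mathbb E(Y-f_\lambda(X))^2k(X,X)}{\lambda^2n}.$$
The right hand side is the first term in the error formula for the auxiliary function in [9, Theorem 5.6], with the same constant.

## 5 Selecting a determinantal sample

It remains to produce $S\sim\Delta_P$ without knowing $P$. Suppose we select $S$ from a sample $\Xi\sim\operatorname{Poi}(uP)$ with probability
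$$\det\big(K_S/(\lambda u)\big)\cdot(\text{a function of }\Xi\setminus S\text{ alone}),$$
and report failure with the remaining probability. By (2.1), a successful selection has exactly the law $\Delta_P$. The difficulty is to find a function for which these probabilities sum to at most one for every $\Xi$, and to nearly one for typical $\Xi$.

### 5.1 A partition of unity

**Lemma 5.1 (cf. Brydges and Imbrie [4]).** Let $(g_1,\dots,g_m)$ be a complex field with covariance matrix $A$. Let $h_i$ be the indicator of an interval of length one in $[0,\infty)$ and $H_i(t):=\int_t^\infty h_i$. Then
$$\sum_{S\subseteq\{1,\dots,m\}}\det A_S\;\mathbb E\prod_{i\in S}h_i(|g_i|^2)\prod_{j\notin S}H_j(|g_j|^2)=1,\tag{5.1}$$
where $A_S$ is the principal submatrix.

*Proof.* We show for more general $h_i$ that the sum equals $\prod_iH_i(0)$. Both expressions are linear in each $h_i$. For $h_i(t)=s_ie^{-s_it}$ with $s_i>0$, the sum is
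$$\det\big(I+\operatorname{diag}(s)A\big)\;\mathbb Ee^{-\sum_is_i|g_i|^2}=1$$
by Lemma 2.2.

If $h$ is continuous with compact support in $[0,\infty)$, Weierstrass' theorem provides polynomials $p$ with $|h(t)-e^{-t}p(e^{-t})|\le\varepsilon e^{-t}$. This approximates both $h$ and $H$ uniformly, so the identity holds for such functions. Indicators of intervals follow by dominated convergence. ∎

For a field $g$ with covariance $k/\mu$ and a sample $T$ define
$$W_\mu(T):=\mathbb E\prod_{y\in T}\big(1-|g(y)|^2\big)_+.$$
With $h_i=\mathbb 1_{[0,1]}$, the expectations in (5.1) differ from $W_\mu(\Xi\setminus S)$ only by the constraints $|g(x)|\le1$ for $x\in S$. The next lemma bounds their effect.

**Lemma 5.2.** Suppose that $\langle k_x,(\mu+\Sigma_T)^{-1}k_x\rangle_k\le v$ for all $x\in S$. Then
$$\mathbb E\prod_{x\in S}\mathbb 1\{|g(x)|\le1\}\prod_{y\in T}\big(1-|g(y)|^2\big)_+\ \ge\ \big(1-e^{-1/v}\big)^{|S|}\,W_\mu(T).$$

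*Proof.* Write $(1-|z|^2)_+=e^{-|z|^2}\psi(z)$. Here $\psi(z)=\exp(-\sum_{j\ge2}|z|^{2j}/j)$ in the open unit disc and $\psi=0$ outside, so $\psi$ is continuous, even and log-concave. Absorb the factors $e^{-|g(y)|^2}$, $y\in T$, in the law of $g$. By Lemma 2.2 the new law is centered Gaussian, and each event $\{|g(x)|\le1\}$, $x\in S$, has probability at least $1-e^{-1/v}$.

These events and the sets $\{\prod_{y\in T}\psi(g(y))\ge t\}$ are closed, convex and symmetric in the real and imaginary parts of $g$ on $S\cup T$. Apply the correlation inequality $|S|$ times and integrate over $t>0$. ∎

### 5.2 The selection rule

For $u>0$ define the observable quantity
$$V_u(T):=\sup_{x\in\mathcal X}\big\langle k_x,(\lambda u/2+\Sigma_T)^{-1}k_x\big\rangle_k.$$
It is $2/(\lambda u)$ times the largest conditional variance of Gaussian field regression at the locations $T$ with noise variance $\lambda u/2$. It does not increase when points are added to $T$.

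**Definition 5.3.** For $u>0$, $v\in(0,1]$ and $\theta:=1-e^{-1/v}$, the *selection probability* of $S\subseteq\Xi$ is
$$q(S\mid\Xi):=\det\Big(\frac{K_S}{\lambda u}\Big)\,W_{\theta\lambda u}(\Xi\setminus S)\,\mathbb 1\{V_u(\Xi\setminus S)\le v\}.\tag{5.2}$$

**Proposition 5.4 (Exactness).** For every sample $\Xi$ it holds that $\sum_Sq(S\mid\Xi)\le1$. For $\Xi\sim\operatorname{Poi}(uP)$ and $F\ge0$,
$$\mathbb E\sum_{S\subseteq\Xi}q(S\mid\Xi)F(S)=\alpha\int F\,d\Delta_P,\qquad\alpha:=Z_\lambda\,\mathbb E\,W_{\theta\lambda u}(\Xi)\,\mathbb 1\{V_u(\Xi)\le v\}.$$

*Proof.* Put $\mu:=\theta\lambda u$. As $\theta>1/2$, Lemma 5.2 applies to $T=\Xi\setminus S$ whenever the indicator in (5.2) is one. Further, $\det(K_S/(\lambda u))=\theta^{|S|}\det(K_S/\mu)$. Hence $q(S\mid\Xi)$ is at most the corresponding term of (5.1) with $A=K_\Xi/\mu$ and $h_i=\mathbb 1_{[0,1]}$. The second assertion is (2.1), since $(uP)^*(dS)=u^{|S|}P^*(dS)$. ∎

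### 5.3 The probability of success

Call a sample $T$ *regular* if
$$\frac u4(\lambda+\Sigma)\preceq\frac{\lambda u}2+\Sigma_T\preceq\frac{3u}4(\lambda+\Sigma).$$
With $r:=u/D_\infty$, a regular sample satisfies $4/(3r)\le V_u(T)\le4/r$.

**Lemma 5.5.** A sample $T\sim\operatorname{Poi}(uP/2)$ is regular with probability at least $1-8(1+D)e^{-r/36}$.

*Proof.* We use Bernstein's inequality [16, Theorem 7.7.1] for both signs; it extends to Hilbert–Schmidt operators by finite dimensional compression, cf. [14]. It states for independent, centered, self-adjoint $M_i$ with $\|M_i\|\le\beta$ and $\sum_i\mathbb EM_i^2\preceq V$ that
$$\Pr\Big(\Big\|\sum_iM_i\Big\|>t\Big)\le8\,\frac{\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+\beta t/3}\Big)\quad\text{for }t\ge\|V\|^{1/2}+\frac\beta3.$$
Let $\xi_i:=(\lambda+\Sigma)^{-1/2}k_{X_i}$, and let $\epsilon_i$ be independent Bernoulli variables with mean $u/(2m)$, $i\le m$. Let $M_i$ be the centered version of $\frac2u\epsilon_i\,\xi_i\otimes\xi_i$. We may take $\beta=2/r$ and
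$$V=\beta\big(\Sigma(\lambda+\Sigma)^{-1}+e\otimes e\big)$$
with any unit vector $e$. Then $\beta\le\|V\|\le2\beta$ and $\operatorname{tr}V=\beta(1+D)$.

For $r\ge32$ the choice $t=1/2$ is admissible and gives the bound $8(1+D)e^{-r/36}$. For $r<32$ this bound exceeds one. The event $\|\sum_iM_i\|\le1/2$ is regularity of $\{X_i:\epsilon_i=1\}$, and this sample converges to $\operatorname{Poi}(uP/2)$ in total variation as $m\to\infty$. ∎

**Definition 5.6.** A *round with budget $u$* consists of two steps.

1. Draw $T'\sim\operatorname{Poi}(uP/2)$ and set $v:=3V_u(T')$. If $v>1$, the round fails.
2. Draw a fresh sample $\Xi\sim\operatorname{Poi}(uP)$ and return $S\subseteq\Xi$ with probability $q(S\mid\Xi)$. With the remaining probability the round fails.

**Proposition 5.7.** A round fails with probability at most $20(1+D)e^{-u/(36D_\infty)}$.

*Proof.* We may assume $r\ge12$. Condition on a regular $T'$, so that $4/r\le v\le12/r\le1$. We bound $\alpha$ from below.

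For fixed $g$ apply (2.2) with $\varphi=(1-|g|^2)_+$, and note that $1-\varphi\le|g|^2$. Lemma 2.2 with $Q=uP$ and $\mu=\theta\lambda u$ then gives
$$\alpha\ge\frac{Z_\lambda}{Z_{\theta\lambda}}\,\Pr\big(V_u(T)\le v\big).\tag{5.3}$$
On the right, $g$ has covariance $u^{-1}\langle k_x,(\theta\lambda+\Sigma)^{-1}k_y\rangle_k$, and $T\sim\operatorname{Poi}(u\varphi P)$ given $g$. In particular $\mathbb E|g(x)|^2\le2\ell(x)/u$.

In terms of the eigenvalues $s_j$ of $\Sigma$,
$$\frac{Z_{\theta\lambda}}{Z_\lambda}=\prod_j\Big(1+\frac{1-\theta}\theta\cdot\frac{s_j}{\lambda+s_j}\Big)\le\exp\big(2De^{-1/v}\big).$$
So the first factor in (5.3) is at least $1-2De^{-r/12}$.

For the second factor let $T_0\sim\operatorname{Poi}(uP/2)$ be independent of $g$. Its restriction to $\{|g|^2\le1/2\}$ has intensity at most $u\varphi P$, so we can realize $T$ as a superset of this restriction. The expected number of points of $T_0$ with $|g|^2>1/2$ is at most
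$$\frac u2\int e^{-u/(4\ell)}\,dP\le2\int\ell\,e^{-u/(8\ell)}\,dP\le2De^{-r/8},$$
where we used $ye^{-y/8}\le4$. If there is no such point and $T_0$ is regular, then $V_u(T)\le V_u(T_0)\le4/r\le v$.

By Lemma 5.5, applied to $T'$ and $T_0$, the probability of failure is at most
$$16(1+D)e^{-r/36}+2De^{-r/12}+2De^{-r/8},$$
which implies the assertion. ∎

## 6 The number of observations

We now combine the preceding results and show that the resulting order is optimal.

### 6.1 Exact sampling and unbiased estimation

**Theorem 6.1 (Exact determinantal sampling).** Play independent rounds with budgets $u=1,2,4,\dots$ until the first success. This procedure depends only on $k$ and $\lambda$. For every design measure $P$ it returns a sample with law exactly $\Delta_P$, and the number $N$ of observations it reads satisfies
$$\mathbb EN\le5+324\,D_\infty\log\big(80(1+D)\big).\tag{6.1}$$

*Proof.* By Proposition 5.4, every round returns the law $\Delta_P$ conditionally on success, whatever the value of $v$.

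Put $u_0:=36D_\infty\log(80(1+D))$ and let $u_1\le1+2u_0$ be the first budget not below $u_0$. By Proposition 5.7, rounds with budget at least $u_1$ fail with probability at most $1/4$. A round reads at most $3u/2$ observations on average, and whether it is played depends only on earlier rounds. Hence
$$\mathbb EN\le\frac32\Big(u_1+u_1\sum_{j\ge0}2^j4^{-j}\Big)=\frac92u_1\le5+9u_0.\qquad∎$$

**Theorem 6.2 (Unbiased ridge regression).** For every $n>0$ there is a weighting rule with weights in $\{0,1/n\}$ which has the following properties for every $\rho$ with $\mathbb EY^2<\infty$.

1. Its estimator and optimal value satisfy $\mathbb E\hat f_n=f_\lambda$, $\mathbb E\hat\vartheta_n=\vartheta^*$ and (4.2).
2. On average it reads at most $n+5+324D_\infty\log(80(1+D))$ locations and uses $n+D$ responses.

*Proof.* Apply Theorem 6.1 on $\mathcal X\times\mathbb R$. The procedure does not look at the responses and returns $S\sim\Delta_\rho$. Append a fresh $\operatorname{Poi}(n\rho)$ sample and apply Proposition 4.1. ∎

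The construction also covers the unregularized case, which is known as volume sampling.

**Corollary 6.3.** Let $\dim\mathcal H_k=d<\infty$, let $\Sigma$ be invertible, and define $D_\infty$ with $\lambda=0$. A sample of $d$ points with density proportional to $\det K_S$ with respect to $P^{\otimes d}$ can be selected exactly, without knowledge of $P$, and (6.1) holds with $D=d$.

*Proof.* Define $V_u$ with $\lambda=0$, and $V_u(T):=\infty$ if $\Sigma_T$ is singular. For an orthonormal basis $(e_l)$ and $|S|=d$ replace (5.2) by
$$\theta^d\det K_S\cdot\mathbb 1\{V_u(\Xi\setminus S)\le v\}\int_{\mathbb C^d}\prod_{y\in\Xi\setminus S}\Big(1-\Big|\sum_l\zeta_le_l(y)\Big|^2\Big)_+\frac{d\zeta}{\pi^d}.$$
With the additional factor $e^{-\theta\lambda u|\zeta|^2}$ in the integral, this is at most (5.2) for every $\lambda>0$. By monotone convergence these numbers sum to at most one. Exactness follows from (2.1).

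The integral of $\det K_S$ with respect to $P^*$ over samples of size $d$ is $\det\Sigma$, and $\int e^{-u\zeta^*\Sigma\zeta}d\zeta/\pi^d=(u^d\det\Sigma)^{-1}$. Hence (5.3) holds with $\theta^d\ge1-de^{-1/v}$ as its first factor. The remaining steps hold verbatim with $\lambda=0$. ∎

By [8], ordinary least squares on this sample, together with any fixed number of further observations, is unbiased.

### 6.2 Lower bounds

**Theorem 6.4.** Consider an unbiased weighting rule.

1. For every kernel and every design measure, $\mathbb EN\ge D_\infty$.
2. Let $k$ be the linear kernel on the unit ball of $\mathbb R^d$, $d\ge16$. Let $P$ put mass $p\le1/d$ on each standard basis vector and the remaining mass on $0$, and let $\lambda\le p/(4d)$. Then $\mathbb EN\ge\frac18D_\infty\log D$.

Both bounds also hold for procedures which select a subsample with law $\Delta_P$ for every $P$.

In the second statement $D_\infty=1/(p+\lambda)$ and $D=dp/(p+\lambda)$. Up to constant factors, the examples thus cover all pairs with $16\le D\le D_\infty$.

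*Proof.* Fix $x$ and take the response $Y=\mathbb 1\{X=x\}$. By (3.1), $f_\lambda(x)=P(\{x\})\ell(x)$. Let $w$ be the total weight at $x$ and $\hat\Sigma:=\sum_iw_i\,k_{X_i}\otimes k_{X_i}$. Then
$$\hat f(x)=w\,\langle k_x,(\lambda+\hat\Sigma)^{-1}k_x\rangle_k.$$
This is at most one, since $w\,k_x\otimes k_x\preceq\hat\Sigma$, and it vanishes if $x$ has not been observed. Therefore
$$P(\{x\})\,\ell(x)\le\Pr\big(x\in\{X_1,\dots,X_N\}\big).\tag{6.2}$$

If $x$ is an atom of $P$, the right hand side is at most $P(\{x\})\,\mathbb EN$ by Wald's identity, so $\ell(x)\le\mathbb EN$. Otherwise apply (6.2) to $P_\varepsilon:=(1-\varepsilon)P+\varepsilon\delta_x$. The right hand side becomes $1-\mathbb E_P(1-\varepsilon)^N\le\varepsilon\,\mathbb E_PN$. Divide by $\varepsilon$ and let $\varepsilon\to0$ to obtain the first statement.

In the second setting, (6.2) shows that each basis vector is missed with probability at most $\lambda/(p+\lambda)\le1/(4d)$. So all of them are observed with probability at least $3/4$.

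Let $m:=\lfloor\log d/(4p)\rfloor$. The number of basis vectors missed by $m$ draws has mean $d(1-p)^m\ge de^{-2pm}\ge\sqrt d\ge4$. Its variance is at most its mean, as the indicators are negatively correlated. By Chebyshev's inequality it is zero with probability at most $1/4$. Hence $\Pr(N>m)\ge1/2$ and
$$\mathbb EN\ge\frac{\log d}{8p}\ge\frac18D_\infty\log D.$$

Finally, a sampler for $\Delta_P$ yields unbiased rules at the additional cost $n$ by Proposition 4.1, and $n>0$ is arbitrary. ∎

### 6.3 The Gaussian field and its uniform norm

In (5.2) the field is integrated out. It can also be simulated along with $S$. In this subsection $\mathcal X$ is compact and the field with covariance $k/\lambda$ has continuous paths. Denote its law by $\Gamma$. By Lemma 2.2,
$$\Gamma_P(dg):=Z_\lambda\,e^{-\int|g|^2dP}\,\Gamma(dg)$$
is the law of the complex field with covariance $\langle k_x,(\lambda+\Sigma)^{-1}k_y\rangle_k$. Put $U_P:=\int\|g\|_\infty^2\,\Gamma_P(dg)$.

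**Theorem 6.5.** Under these assumptions the following hold.

1. There is a procedure which, for every $P$, returns $(S,g)\sim\Delta_P\otimes\Gamma_P$ with $\mathbb EN\le U_P+1$.
2. Every procedure which returns $g\sim\Gamma_P$ for every $P$ satisfies $\mathbb E_PN\ge U_P-D_\infty$ for every $P$.

*Proof.* Read independent batches with law $\operatorname{Poi}(P)$. To an observation $x$ in batch $m$ attach $h_x:=\mathbb 1_{[m-1,m)}$ and $H_x(t):=\int_t^\infty h_x$. For finite subsamples $S$ define
$$\nu(S,dg):=\det(K_S/\lambda)\prod_{x\in S}h_x(|g(x)|^2)\prod_{x\notin S}H_x(|g(x)|^2)\;\Gamma(dg).$$
Let $\nu_m$ be the restriction to $\{\|g\|_\infty^2<m\}$. On this set, observations in batches after the $m$th have $h_x=0$ and $H_x=1$. So $\nu_m$ is determined by the first $m$ batches, and its mass is at most one by Lemma 5.1.

For $t<m$, the values $h(t)$ of the first $m$ batches sum to $1$, and the values $1-H(t)$ sum to $t$. By (2.1) and (2.2), applied to each batch, $\mathbb E\nu_m$ is the restriction of $\Delta_P\otimes\Gamma_P$ to $\{\|g\|_\infty^2<m\}$. Consequently $\nu$ has mass one almost surely.

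Draw a uniform number in $(0,1)$, stop at the first $m$ for which the mass of $\nu_m$ exceeds it, and draw $(S,g)$ from the normalized measure $\nu_m-\nu_{m-1}$. The output has law $\Delta_P\otimes\Gamma_P$, and $\lfloor\|g\|_\infty^2\rfloor+1$ batches are read. Wald's identity gives the first statement.

For the second, note that $P_\varepsilon:=(1-\varepsilon)P+\varepsilon\delta_x\ge(1-\varepsilon)P$. Therefore, almost surely,
$$\frac{d\Gamma_{P_\varepsilon}}{d\Gamma_P}(g)\ge\mathbb E_P\big[(1-\varepsilon)^N\mid g\big]\ge1-\varepsilon\,\mathbb E_P[N\mid g].$$
The left hand side has derivative $\ell(x)-D-|g(x)|^2+\int|g|^2dP$ at $\varepsilon=0$. Let $\varepsilon\to0$ along a sequence and let $x$ range over a countable dense set. This gives
$$\mathbb E_P[N\mid g]\ge\|g\|_\infty^2-D_\infty+D-\int|g|^2dP.$$
The last integral has expectation $D$. ∎

**Remark 6.6.** For finite $\mathcal X$, a union bound gives $U_P\le D_\infty(1+\log|\mathcal X|)$. In general the field is more expensive than the sample. For the linear kernel on the unit sphere of $\mathbb R^d$, the uniform design and $\lambda=1/d$, we have $D=D_\infty=d/2$ and $U_P\ge d^2/4$. The field then needs order $d^2$ observations, while $O(d\log d)$ suffice for $S$ by Theorem 6.1.

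### 6.4 Implementation for kernels of finite rank

Let $\mathcal X$ be compact and let $e_1,\dots,e_d$ be an orthonormal basis of $\mathcal H_k$. We count real arithmetic, comparisons, square roots, standard random variables, and evaluations of $e_l(x)$ and $\|g\|_\infty$ as single operations.

**Theorem 6.7.** In this setting, the first statement of Theorem 6.5 is attained by an algorithm whose expected number of operations is polynomial in $d$ and $L:=\max(1,\kappa/\lambda)$.

*Proof.* *The constraints.* Write $g=\lambda^{-1/2}\sum_l\zeta_le_l$ with $\zeta\in\mathbb C^d$. We impose constraints $|z_i(\zeta)|\le r_i$, where $z_i$ is linear and the $r_i^2$ are independent with densities $h_i$. For $l\le d$ take $z_l=\zeta_l$ and $h_l(t)=H_l(t)=e^{-t}$. The further forms are $g(x)$ for the successive observations $x$, with the densities $h_x$ from the preceding proof.

A *basis* $B$ is a set of $d$ indices with independent forms, and $M_B$ is their real coefficient matrix. Define a measure $\omega_j$ on pairs $(B,\zeta)$ with $B\subseteq\{1,\dots,j\}$. For each $B$ it is the uniform probability on the torus $\{|z_i|=r_i,\ i\in B\}$, restricted to the points which strictly satisfy the other constraints up to $j$. In polar coordinates, its average over the radii is
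$$\det(M_B)^2\prod_{i\in B}h_i(|z_i|^2)\prod_{i\le j,\ i\notin B}H_i(|z_i|^2)\,\frac{d\zeta}{\pi^d}.\tag{6.3}$$
By the Cauchy–Binet formula, the sum of $\det(M_B)^2$ over the bases whose observations form $S$ is $\det(K_S/\lambda)$. Thus (6.3) has mass one by Lemma 5.1. At the end of batch $m$ it induces $\nu_m$ on $\{\|g\|_\infty^2<m\}$.

*The algorithm.* Start with a point of law $\omega_d$. To add constraint $j+1$, denote it by $|z_0|\le r_0$. If it holds, keep the state. Otherwise the state is a *vertex*, by which we mean a pair $(B,\zeta)$ as in the definition of $\omega_j$ with $|z_0|>r_0$.

At a vertex write $z_0=\sum_{i\in B}c_iz_i$ as linear forms and put
$$a_i:=\operatorname{Re}(c_iz_i/z_0),\qquad A:=\sum_ia_i^+=1+\sum_ia_i^-.$$
Choose $i$ with probability $a_i^+/A$. Keep $z_l$, $l\in B\setminus\{i\}$, and the phase of $z_0$ fixed, and decrease $|z_0|$ until it reaches $r_0$ or another constraint becomes tight. That constraint replaces $i$ in $B$. Repeat such pivots until $|z_0|=r_0$. A pivot requires linear algebra and $O(j)$ quadratic equations, hence $O(jd^2)$ operations. After batch $m$, stop if $\|g\|_\infty^2<m$.

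*Correctness.* We show for almost all radii that the update carries $\omega_j$ to $\omega_{j+1}$. For each basis containing the new constraint, its $d$ phases parametrize rays on which only $|z_0|\ge r_0$ varies. The first $j$ constraints define a compact convex set, which meets each ray in a segment or not at all. Call the nondegenerate segments *edges*, and give them the uniform measure of their phases. Ties and tangencies at endpoints are null, because the radii have densities.

Along the ray which releases $i$ at a vertex,
$$\frac{d\log|z_i|}{d\log|z_0|}=\operatorname{Re}\frac{z_0}{c_iz_i},$$
and this has the sign of $a_i$. So the vertex is the upper end of that edge if $a_i>0$, and the lower end if $a_i<0$. On the torus of $B$ we have $\partial\arg z_0/\partial\arg z_i=a_i$. By change of variables, the edge measure corresponds to $a_i^+\omega_j$ at upper ends, and to $a_i^-\omega_j$ at those lower ends which are vertices.

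Let $\eta_t$ be the expected occupation measure of the first $t$ vertices visited. Suppose that $\eta_t\le A\omega_j$, as is true for $t=0$. Then the measure of the edges traversed from these vertices is at most the edge measure. Adding the initial vertex gives
$$\eta_{t+1}\le\Big(1+\sum_ia_i^-\Big)\omega_j=A\omega_j.$$
The expected number of pivots is therefore at most $\int_{|z_0|>r_0}A\,d\omega_j<\infty$.

The edges which reach $|z_0|=r_0$ make up the part of $\omega_{j+1}$ whose bases contain the new constraint. The states which were kept make up the other part. So the law of the new state is at most $\omega_{j+1}$. Equality holds for almost all radii because (6.3) has mass one.

Once $\|g\|_\infty^2<m$ after batch $m$, no later constraint would change the state. Hence, given the batches, the output on the event of stopping by batch $m$ has the measure $\nu_m$, as in Theorem 6.5.

*The number of operations.* Put $R^2:=\sum_{l\le d}r_l^2$. All forms are bounded by $\sqrt L\,R$ on the feasible set, so the algorithm stops by batch $\lfloor LR^2\rfloor+1$. Let $J$ be the number of constraints up to that batch. At a vertex,
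$$A\le\sqrt d\,L\,R\,\|M_B^{-1}\|_F/r_0.$$
By Cramer's rule,
$$\det(M_B)^2\,\|M_B^{-1}\|_F^2=\sum_{i\in B}\sum_{l\le d}\det(M_{B-i+l})^2,$$
where $B-i+l$ replaces row $i$ by row $l$. Insert this in (6.3) and use $h_l=H_l$. For a fixed pair $(i,l)$ with $i\le d$ we obtain a part of (6.3). For $i>d$ we obtain $h_i\le1$ times a part of the corresponding measure without constraint $i$. Each pair thus contributes at most one, and $\mathbb E\|M_B^{-1}\|_F^2\le jd$ after $j$ constraints.

Given the batches, $r_0$ is independent of the state, $R$ and $J$, and $\mathbb Er_0^{-1}\le2$. By the Cauchy–Schwarz inequality, constraint $j+1$ causes on average at most
$$2dL\sqrt j\,\big(\mathbb E\,R^2\mathbb 1\{J>j\}\big)^{1/2}\le2dL\,j^{-5/2}\big(\mathbb E\,R^2J^6\big)^{1/2}$$
pivots. Multiplied by $jd^2$, this is summable in $j$. As $R^2$ is a gamma variable and $J-d$ is conditionally Poisson, their moments are bounded by polynomials in $d$ and $L$. This also bounds the cost of reading and checking the constraints. ∎

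## 7 Discussion and summary

The bias of kernel ridge regression relative to $f_\lambda$, and the downward bias of its optimal value, can be removed by the choice of the sample alone. No knowledge of the design is needed. The expected cost is $O(1+D_\infty\log(2+D))$ further locations, and this order is optimal among weighting rules in the worst case. The average of $m$ independent copies of the estimator has exactly $1/m$ times the mean squared error relative to $f_\lambda$, for every $m$.

The results have three limitations. The sample size is random and unbounded, which Example 3.2 shows to be unavoidable. The regularization bias, that is, the distance of $f_\lambda$ from the conditional expectation, remains. The lower bounds of Theorem 6.4 concern weighting rules and determinantal samplers, and do not extend to arbitrary unbiased estimators.

We have not shown that the sampler of Theorem 6.1 can be run in polynomial time. The algorithm of Theorem 6.7 has a polynomial operation count for kernels of finite rank, but it reads about $U_P$ observations, which can be much more. Whether both guarantees can be had at once for all kernels remains open.
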